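# How Many Values of Concave Constraints Does It Take to Weaken Slater's Condition?

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION, NOTATION

Slater [11] showed that a concave program has a saddle point at each solution, provided that all the constraints hold strictly at some one point. Moore [8] treated vector objectives and functions defined only on a given convex set, and compared the constraint qualifications then in use. His Lemma 5, due to Hurwicz and Uzawa [6], and his Lemma 6 reduce several qualifications stated at two or more points to qualifications stated at one. He also doubted that any weaker condition could share the "operational properties" of Slater's [8, Sec. III].

Necessary and sufficient qualifications have since been found; see Gould and Tolle [4] for differentiable problems, and [5, Ch. VII] and [7] for convex ones. They involve tangent cones, normal cones or conjugate functions, and are not checked by evaluating the constraints at a few points. Robinson's work [9] identifies conditions of Slater's type with stability under perturbation, which leaves open what exact evaluations can establish. Closer to our methods are Carnicer and Floater [2], on extremal convex interpolants, and Basu et al. [1], on the size of certificates of optimality. We know of no earlier work on the number of evaluations which a constraint qualification requires.

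We consider $p$ concave inequalities in $m$ variables. A qualification may inspect the constraints at finitely many points, and may test those points and values in any way whatever. Like Slater's condition in Moore's Theorem 4, it must guarantee feasibility and multipliers on every convex domain containing the points.¹ We have two aims.

1.) We determine exactly how many points such a qualification needs in order to be strictly weaker than Slater's. The number is

$$
N(m,p)=\begin{cases}
m+1+\max\left\{\left\lceil \dfrac{m+2}{p}\right\rceil,\ 1+\left\lceil \dfrac{m+1}{p+1}\right\rceil\right\}, & p\le m,\\[2ex]
m+1, & p>m.
\end{cases}\tag{1}
$$

Thus one constraint requires $2m+3$ points, and two constraints in the plane require five. The lower bound is proved in Section II, and examples attaining it are given in Section III.

2.) We characterize the finite sets of values which guarantee multipliers (Section II). However many points are used, a constraint which vanishes on the feasible set must be affine on a polytope containing that set. In this sense no finite test gets beyond a mixture of affine and strictly satisfiable constraints, of the kind treated in Moore's Theorem 3.²

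We write $E_m$ for Euclidean $m$-space, $E_m^+$ for its non-negative orthant, and $e^j$ for the unit coordinate vectors. Interior and relative interior are denoted by int and ri.

**DEFINITION 1:** A SYSTEM is a pair $(X,g)$, where $X\subseteq E_m$ is convex and non-empty and $g:X\to E_p$ has concave components. Neither continuity nor extendibility is assumed. We put

$$C(g)=\{x\in X\mid g(x)\ge 0\},\qquad I(g)=\{i\mid g_i=0\text{ on }C(g)\}.$$

The system is REGULAR if $C(g)\ne\emptyset$ and the following holds. For every $n$, every concave $f:X\to E_n$, and every Pareto maximum $\bar x$ of $f$ on $C(g)$, there are $\bar v\in E_n^+\setminus\{0\}$ and $\bar w\in E_p^+$ such that

$$\bar v\cdot f(x)+\bar w\cdot g(x)\le \bar v\cdot f(\bar x)\quad\text{for all }x\in X.\tag{2}$$

Condition (2) says that $\langle\bar x,\bar v,\bar w\rangle$ is a generalized non-degenerate saddle point in Moore's sense. Slater's condition, $\mathrm{CQ}_S$, is that all the $g_i$ are positive at a common point of $X$.

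**DEFINITION 2:** A TABLE $\tau$ is the restriction of some system to a non-empty finite set $S$. An EXTENSION of $\tau$ is any system $(X,g)$ with $S\subseteq X$ and $g=\tau$ on $S$. The table is QUALIFYING if all its extensions are regular, and CRITICAL if some extension violates $\mathrm{CQ}_S$.

**DEFINITION 3:** A $k$-POINT CONDITION is any collection of tables with at most $k$ points each. A system satisfies the condition if it extends one of these tables. The condition is VALID if every system satisfying it is regular.

Slater's is a valid one-point condition. A strictly weaker valid $k$-point condition exists precisely when there is a critical qualifying table with at most $k$ points, since such a table can be adjoined to Slater's.

Given a table, let $K$ be the convex hull of $S$, and define

$$\hat g_i(x)=\max\Big\{\sum_{s\in S}\lambda_s\tau_i(s)\ \Big|\ \lambda\ge0,\ \sum\lambda_s=1,\ \sum\lambda_s s=x\Big\},$$

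with the value $-\infty$ outside $K$. Then $(K,\hat g)$ is an extension lying below every other (cf. [2]). Hence $Z=C(\hat g)$ is feasible for every extension, and $\tau$ is critical exactly when $(K,\hat g)$ violates $\mathrm{CQ}_S$.

A MAJORANT of $\tau_i$ is an affine function $\ell$ with $\ell\ge\tau_i$ on $S$. It TOUCHES $s$ if $\ell(s)=\tau_i(s)$. We write $F(\ell)$ for the convex hull of the points touched; this is the set on which $\ell=\hat g_i$. By linear programming duality, each point of $S$ is touched by some majorant of $\tau_i$. A MODEL is an extension to $E_m$ each of whose components is the minimum of finitely many majorants.

Besides elementary facts about polyhedra and the sum rule for supergradients [10, Theorem 23.8], we shall use three known results.

(A) A system satisfying $\mathrm{CQ}_S$ is regular [8, Theorem 4].

(B) If $\mathrm{CQ}_S$ fails, then $z\cdot g\le0$ on $X$ for some $z\in E_p^+\setminus\{0\}$ [8, Lemma 5].

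(C) Let $f,h_1,\dots,h_q$ be real concave functions on a convex set $X$, and let $f$ have a finite supremum $\mu$ subject to $h\ge0$. Suppose that some feasible point in $\operatorname{ri}X$ makes every non-affine $h_j$ positive. Then $f+\lambda\cdot h\le\mu$ on $X$ for some $\lambda\ge0$ [10, Theorem 28.2].

## II. THE PRINCIPAL THEOREMS

By (A), every table which is not critical is qualifying. Our first theorem deals with the others.

**THEOREM 1:** If $\tau$ is a critical table, then $\tau$ is qualifying if and only if:

i.) $Z$ meets $\operatorname{int}K$, and

ii.) for every model $g$ and every $i\in I(g)$, we have $\hat g_i\ge0$ on $C(g)$.

When these conditions hold, every extension $(X,g)$ has the following properties.

a.) For $i\in I(g)$, the function $g_i$ is affine on a polytope which has its vertices in $S$ and contains $C(g)$.

b.) The set $C(g)$ is defined in $X$ by the constraints $g_j\ge0$, $j\notin I(g)$, together with finitely many affine constraints $\ell\ge0$, each $\ell$ lying above some $g_i$. These $g_j$ are all positive at one point of $C(g)\cap\operatorname{int}X$.

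The proof requires three lemmas.

**LEMMA 1:** If:

1.) $(X,g)$ is a system, and $h_1,\dots,h_q$ are concave on $X$, each lying above some $g_i$,

2.) $C(h)=C(g)$,

3.) some point of $C(g)\cap\operatorname{int}X$ makes every non-affine $h_j$ positive;

then $(X,g)$ is regular.

PROOF OF LEMMA 1: Let $\bar x$ be a Pareto maximum of $f$. Supporting the convex set $f(C(g))-E_n^+$ at $f(\bar x)$, we obtain $\bar v\in E_n^+\setminus\{0\}$ such that $\bar x$ maximizes $\bar v\cdot f$ on $C(g)$. Apply (C) to $\bar v\cdot f$ and $h$, and replace each $h_j$ by the $g_i$ below it. This gives (2). Q.E.D.

The next proof inserts the tangency of Slater's counterexample [8, Fig. 1] into a constraint without changing the table.

**LEMMA 2:** If:

1.) $\tau$ is qualifying, and $(X,g)$ extends $\tau$,

2.) $\ell$ is affine, $\ell\ge g_i$ on $X$, and $\ell=0$ on $C(g)$;

then $C(g)\subseteq F(\ell)$. In particular, $C(g)\subseteq K$.

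PROOF OF LEMMA 2: Write $F=F(\ell)$. Since $(K,\hat g)$ is regular, there is a point $x^0\in Z$. We have $0=\ell(x^0)\ge\hat g_i(x^0)\ge0$, so that $x^0\in F$. Replace $g_i$ by

$$\tilde g_i(x)=\min\{g_i(x),\ \ell(x)-\varepsilon\operatorname{dist}(x,F)^2\},$$

and keep the other components. For small $\varepsilon>0$ this is another extension, and $C(\tilde g)=C(g)\cap F$.

Suppose that $c\in C(g)\setminus F$. Let $\bar x$ be the last point of $F$ on the segment from $x^0$ to $c$. Since $F$ is a polytope, there is an affine $f$ with $f\le0$ on $F$, $f(\bar x)=0$ and $f(c)>0$. Then $\bar x$ maximizes $f$ on $C(\tilde g)$.

At $\bar x+t(c-\bar x)$, $0<t<1$, the objective equals $tf(c)$, while every component of $\tilde g$ is at least $-\varepsilon t^2\|c-\bar x\|^2$. Hence no multipliers satisfy (2) for $\tilde g$, contrary to hypothesis 1. Q.E.D.

**LEMMA 3:** If $\tau$ is critical and qualifying, then $Z$ meets $\operatorname{int}K$. Moreover, there are a non-empty index set $I$, numbers $z_i>0$, and majorants $\ell_i$ of $\tau_i$, such that $\sum_{i\in I}z_i\ell_i\equiv0$.

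PROOF OF LEMMA 3: Suppose that the non-empty convex set $Z$ misses $\operatorname{ri}K$. Then some affine $e$ is non-negative on $K$, zero on $Z$, and positive at a point $c\in K$. Every $x\in Z$ maximizes $\sqrt e$ on $Z$. At $x+t(c-x)$ this objective equals $\sqrt{te(c)}$, while each $\hat g_i$ is at least $t\hat g_i(c)$. Thus (2) fails for $(K,\hat g)$, as in Moore's examples with affine constraints. We may therefore take $x^0\in Z\cap\operatorname{ri}K$.

By (B), there is a non-zero $z\ge0$ with $z\cdot\hat g\le0$ on $K$. Let $I$ be its support. Then $x^0$ maximizes $z\cdot\hat g$, and $\hat g_i(x^0)=0$ for $i\in I$. The sum rule gives the required $\ell_i$.

Take a model which uses the $\ell_i$, and compose it with the orthogonal projection onto the affine hull of $K$. This is again a model, and the composed $\ell_i$ vanish on its feasible set. If $K$ had no interior, that set would contain a line through $x^0$, contradicting Lemma 2. Q.E.D.

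PROOF OF THEOREM 1: Let $\tau$ be qualifying. Lemma 3 gives (i). Let $(X,g)$ be an extension and $i\in I(g)$. Since $C(g)$ meets $\operatorname{int}X$, so does $\operatorname{ri}C(g)$. An affine $\ell$ supporting $g_i$ at a point of $\operatorname{ri}C(g)\cap\operatorname{int}X$ is zero there and non-negative on $C(g)$, so it vanishes on $C(g)$. By Lemma 2, $C(g)\subseteq F(\ell)$, and on $F(\ell)$ we have $\hat g_i=g_i=\ell$. This proves (ii) and (a).

Conversely, assume (i) and (ii). Fix $x^0\in Z\cap\operatorname{int}K$ and an extension $(X,g)$. For each $i$, form a set $\mathcal M_i$ by choosing an affine function supporting $g_i$ at each point of $S\cap\operatorname{int}X$. Let $P$ be the polyhedron on which all these functions are non-negative, so that $C(g)\subseteq P$. Let $J$ be the set of those $i$ for which some member of $\mathcal M_i$ vanishes on $P$.

Suppose that the $g_j$, $j\notin J$, are not all positive at any one point of $P\cap X$. By (B), we have $z\cdot g\le0$ on $P\cap X$ for some non-zero $z\ge0$ supported outside $J$. The maximum, zero, is attained at $x^0\in\operatorname{int}X$. The sum rule gives affine functions $\ell_j$ supporting $g_j$ at $x^0$, with $\sum z_j\ell_j\le0$ on $P$. Adjoin them to the $\mathcal M_j$. Those with $z_j>0$ vanish on the new $P$, so that $J$ grows. After at most $p$ such steps, there is an $x^*\in P\cap X$ with $g_j(x^*)>0$ for all $j\notin J$.

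We claim that $\hat g_i\ge0$ on $P\cap X$ for $i\in J$. Let $c\in P\cap\operatorname{int}X$. At each $s\in S\setminus\operatorname{int}X$ there is an affine $e$ with $e\ge0$ on $X$, $e(s)=0$ and $e(c)>0$. Adding a large multiple of $e$ to a majorant which touches $s$ makes it non-negative at $c$. Thus the sets $\mathcal M_i$ can be enlarged to define a model $g'$ with $c\in C(g')\subseteq P$. Since $J\subseteq I(g')$, condition (ii) gives the claim at $c$. The claim follows, because $P\cap\operatorname{int}X$ is dense in $P\cap X$ and $\{\hat g_i\ge0\}$ is closed.

Consequently

$$C(g)=\{x\in P\cap X\mid g_j(x)\ge0\text{ for }j\notin J\},$$

and $J=I(g)$. Property (b) holds with the point $(x^0+x^*)/2$, and Lemma 1 shows that $(X,g)$ is regular. Q.E.D.

We come now to the lower bound.

**THEOREM 2:** If $\tau$ is a critical qualifying table for $p$ constraints in $m$ variables, then $|S|\ge N(m,p)$. Hence every valid $k$-point condition with $k<N(m,p)$ implies $\mathrm{CQ}_S$.

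By Lemma 3 we may write $|S|=m+1+r$ with $r\ge0$, which settles the case $p>m$. For the rest of this section, let $\tau$ be as in the theorem, let $p\le m$, and fix $x^0\in Z\cap\operatorname{int}K$. Let $V$ be the set of vertices of $K$, and put $W=S\setminus V$. Then $|W|\le r$, with equality exactly when $K$ is a simplex.

After multiplying the constraints by positive constants, we may take $z_i=1$ in Lemma 3. With $I$ fixed, call a family of majorants $(\ell_i)_{i\in I}$ BALANCED if $\sum\ell_i\equiv0$. Every majorant is non-negative at $x^0$, so each member of a balanced family satisfies

$$\ell_i(x^0)=0,\qquad x^0\in F(\ell_i).\tag{3}$$

We first show that at least $m+2$ affine functions are needed to account for a balanced family and the values on $W$. We then show how few will suffice.

**LEMMA 4:** If:

1.) $\mathcal A$ is a finite list of affine functions, non-negative at $x^0$, which includes a balanced family,

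2.) for each $i=1,\dots,p$ there is a non-empty finite set $\mathcal M_i$ of majorants of $\tau_i$ which together touch all of $W$,

3.) every member of every $\mathcal M_i$ is a non-negative linear combination of entries of $\mathcal A$;

then $\mathcal A$ has at least $m+2$ entries.

PROOF OF LEMMA 4: We may suppose that $\ell_i\in\mathcal M_i$ for $i\in I$. Let $P$ be the polyhedron where the entries of $\mathcal A$ are non-negative, and $P'$ the one where the members of all the $\mathcal M_i$ are non-negative. Then $x^0\in P\subseteq P'$, and the balanced family vanishes on $P'$.

i.) For $v\in V$, let $D_v=\{v+t(v-y)\mid t\ge0,\ y\in K\}$. This is a closed convex cone with apex $v$, and it meets $K$ only at $v$. If $x\notin D_v$, separation gives an affine $e$ with $e\ge0$ on $K$, $e(v)=0$ and $e(x)>0$. Hence each $\tau_i$ has a majorant which touches $v$ and is non-negative at $x$.

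If $x\in P'$ lies in none of the $D_v$, we can therefore enlarge the $\mathcal M_i$ to define a model $g$ with $x\in C(g)\subseteq P'$. Lemma 2 gives

$$x\in F(\ell)\subseteq K\quad\text{whenever }\ell\in\mathcal M_i\text{ vanishes on }P'.\tag{4}$$

If every $\mathcal M_i$ already touches a vertex $v$, the requirement $x\notin D_v$ may be omitted.

ii.) Suppose that $\mathcal A$ has at most $m+1$ entries. We use an elementary fact (cf. [3]): if at most $d+1$ vectors have rank $d$ and satisfy a linear relation with all coefficients positive, then there are exactly $d+1$ of them, and every non-trivial relation involves them all.

If $P$ were bounded, the gradients of the entries would have rank $m$ and a positive relation. But the balanced family gives a relation among at most $p\le m$ of them. Thus $P$, and hence $P'$, has a non-zero direction of recession.

Follow this direction from any point of $P'\cap K$ to the last point of $K$ on the ray. That point must be a vertex; otherwise the points just beyond it would lie in no $D_v$ and would violate (4). Hence the convex set $P'\cap K$ is covered by finitely many parallel lines, and so lies in one of them. Since $x^0\in\operatorname{int}K$, both $P$ and $P'$ have this line as their affine hull. Let $v$ be the vertex reached from $x^0$.

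iii.) Apply (4) to the points strictly between $x^0$ and $v$. It shows that any member of an $\mathcal M_i$ which vanishes on the line must touch $v$. If every $\mathcal M_i$ had such a member, (4) would also apply to points just beyond $v$, which is impossible.

Some $\mathcal M_j$ therefore has no member vanishing on the line. It follows that $j\notin I$, so that $|I|\le m-1$. It also follows from hypothesis 3 that at most $m$ entries of $\mathcal A$ vanish on the line. These entries are the implicit equalities of the one-dimensional polyhedron $P$, so their gradients have rank $m-1$ and satisfy a positive relation. The balanced family gives a relation among at most $m-1$ of them, contradicting the fact stated in (ii). Q.E.D.

**LEMMA 5:** If:

1.) $U\subseteq S$, and no majorant of $\tau_i$ touches two points of $U$,

2.) $\ell$ is affine, $\ell\ge\tau_i$ on $S\setminus U$, and $\ell(u)=\tau_i(u)$ for some $u\in U$;

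then $\ell>\tau_i$ on $U\setminus\{u\}$. In particular, $\ell$ is a majorant.

PROOF OF LEMMA 5: Start from a majorant touching $u$, and move linearly to $\ell$. If the conclusion failed, there would be a first moment at which a second point of $U$ was touched. At that moment we should have a majorant touching two points of $U$. Q.E.D.

PROOF OF THEOREM 2:

i.) *A member $\ell_i$ of a balanced family leaves at most $\max\{r-1,0\}$ points of $W$ untouched.* This needs proof only when $K$ is a simplex and $r\ge1$. If $\ell_i$ touched only vertices, then by (3) it would touch all of them. But then $F(\ell_i)=K$, and it would touch $W$ as well.

If $r\le1$, it follows that one majorant for each constraint suffices in Lemma 4. This would give $p\ge m+2$. Hence $r\ge2$.

ii.) *For every $i$, some $r-1$ majorants of $\tau_i$ together touch $W$.* Again we may suppose that $K$ is a simplex, and we need only find a majorant touching two points of $W$. Suppose there is none. Let $a$ be the affine function agreeing with $\tau_i$ on $V$; by concavity, $a\le\tau_i$ on $W$. Choose distinct $u,u'\in W$, and move linearly from a majorant touching $u$ to $a$. At some moment the function equals $\tau_i$ at $u'$, while it is at most $\tau_i$ at $u$. This contradicts Lemma 5 with $U=W$.

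iii.) Call $i\in I$ COSTLY if $\ell_i$ and $r-2$ further majorants cannot touch all of $W$. Choose the balanced family so that the number of costly indices is least.

Let $i$ be costly. By (i), the set $U$ of points of $W$ not touched by $\ell_i$ has exactly $r-1$ elements. No majorant of $\tau_i$ touches two of them. The set $S_0=S\setminus U$ contains $V$ and has $m+2$ points, so the functions on $S_0$, taken modulo affine functions, form a one-dimensional space.

The function $\tau_i$ is not affine on $S_0$. For suppose it agreed there with an affine $a$. Then $\ell_i-a$ would be non-negative on $K$ and, by (3), zero at the interior point $x^0$. Thus $\ell_i=a$ would touch every vertex, and hence every point of $U$.

Put two costly indices in the same class if they have the same $S_0$ and their restrictions to $S_0$ are positive multiples of one another modulo affine functions. If $K$ is not a simplex, then $S_0=V$, and there are at most two classes. If $K$ is a simplex, then $S_0=V\cup\{u\}$ for some $u\in W$; concavity fixes the sign, and there are at most $r$ classes. In either case there are at most $\min\{p,r\}$ classes.

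iv.) *The members of a class $J$ can share $r-1$ affine functions.* On $S_0$, write $\tau_i=a_i+c_i\sigma$ for $i\in J$, where $a_i$ is affine, $c_i>0$, and $\sigma$ does not depend on $i$. Put

$$\nu=\frac{\sum_{i\in J}(\ell_i-a_i)}{\sum_{i\in J}c_i}.$$

Move all the $\ell_i$, $i\in J$, linearly and simultaneously to $a_i+c_i\nu$. Their sum does not change. Each stays above $\tau_i$ on $S_0$, and continues to touch the point of $S_0\cap W$ if there is one. None can come to touch $U$, since at the first such moment we should have a balanced family with fewer costly indices. We may thus assume that $\ell_i=a_i+c_i\nu$ for $i\in J$.

For $u\in U$, choose an affine $\mu_u\ge\sigma$ on $S_0$ which agrees at $u$ with the concave envelope of $\sigma$. Put $\delta_u=\mu_u-\nu$. Since $\tau_i$ has a concave extension,

$$(\ell_i+c_i\delta_u)(u)=a_i(u)+c_i\mu_u(u)\le\tau_i(u)<\ell_i(u).$$

Hence, for some $\theta\in(0,c_i]$, the function $\ell_i+\theta\delta_u$ equals $\tau_i$ at $u$. It lies above $\tau_i$ on $S_0$, so it is a majorant by Lemma 5. It is therefore non-negative at $x^0$, and (3) gives $\delta_u(x^0)\ge0$.

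The $\ell_i$, $i\in J$, and the $\delta_u$, $u\in U$, thus serve the whole class in Lemma 4. Their number is

$$|J|+r-1\le |J|(r-1)+1.$$

v.) Every index outside the classes needs at most $r-1$ entries, by (ii) or by the definition of a costly index. Lemma 4 now gives

$$m+2\le p(r-1)+\min\{p,r\}.\tag{5}$$

This is equivalent to the pair of inequalities $pr\ge m+2$ and $(p+1)(r-1)\ge m+1$. Therefore $m+1+r\ge N(m,p)$. Q.E.D.

## III. CONSTRAINT QUALIFICATIONS AND THE GEOMETRY OF SMALLEST TABLES

The simplest critical qualifying table has $m=1$ and $p=2$:

$$g(-1)=\langle-1,1\rangle,\qquad g(1)=\langle1,-1\rangle.$$

Every extension has $g(0)\ge0$. If either component is positive at $0$, there is a Slater point nearby. If both vanish, concavity forces $g(x)=\langle x,-x\rangle$ on $[-1,1]$. Multipliers exist in both cases, although the table does not tell us which case we are in.

The general construction uses the same alternative. It rests on the following consequence of concavity.

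(D) Let a concave function on $X$ agree with an affine function $\ell$ at the vertices of an $m$-simplex. Then it is at least $\ell$ on the simplex. If it also agrees with $\ell$ at one interior point, it equals $\ell$ on the simplex and is at most $\ell$ throughout $X$.

**THEOREM 3:** If $m,p\ge1$, then there is a critical qualifying table with $N(m,p)$ points. Hence there is a valid $N(m,p)$-point condition strictly weaker than $\mathrm{CQ}_S$.

PROOF: By Theorem 2, it suffices to use at most $N(m,p)$ points. Identify $E_m$ with the hyperplane $\sum x_j=1$ in $E_{m+1}$, and let $K$ be the simplex with vertices $e^1,\dots,e^{m+1}$.

CASE 1: $p>m$. On the vertices of $K$, prescribe $\tau_i(x)=x_i-1/(m+1)$ for $i\le m+1$, and $\tau_i=1$ for the other indices. These formulas give an extension violating $\mathrm{CQ}_S$.

Let $(X,g)$ be any extension. If some $g_i$, $i\le m+1$, is positive at the barycenter, a small step directly away from $e^i$ gives a Slater point. Otherwise (D) gives $g_i(x)\le x_i-1/(m+1)$ on $X$ for $i\le m+1$. These affine bounds single out the barycenter, which is feasible, and Lemma 1 applies.

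CASE 2: $p=1$. Join the barycenter to the facets of $K$, obtaining $m+1$ simplices. Let $S$ consist of the vertices, the barycenter, and an interior point of each of these simplices. On these $2m+3$ points, prescribe

$$\tau(x)=\min_jx_j-1/(m+1).$$

The table is critical. By (D), every extension lies below each of the functions $x_j-1/(m+1)$, and Lemma 1 applies as before.

CASE 3: $2\le p\le m$. Let $r=N(m,p)-m-1$, so that $r\ge2$ and (5) holds. We shall place $r$ points inside $K$, and let them serve several constraints at once.

The constraints are indexed by a set $T$ of $p$ vectors in $E_r^+$, each with one or two non-zero coordinates. A SLOT is a pair $(t,l)$ with $t\in T$ and $t_l=0$. In the Appendix we construct $T$, a choice of $m+2-p$ slots, and an $(m+1)\times r$ matrix $A$ with positive entries. The matrix has $p-1$ BASIC rows and one further row for each chosen slot. Writing $\mathbf 1$ for the vector of ones, its properties are as follows.

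(P1) For $t\in T$, we have $At\le\mathbf 1$. Equality holds in the row of each chosen slot $(t,l)$. The set $B(t)$ of basic rows in which equality holds has $|\operatorname{supp}t|$ elements.

(P2) For each chosen slot $(t,l)$, there is a $t'\ge0$ with the same support as $t$ such that $At'\le Ae^l$. The set $B(t,l)$ of rows in which equality holds has $|\operatorname{supp}t|$ elements. It consists of the row of the slot and, if it has two elements, a row of $B(t)$.

(P3) For each $t$ there is a vector $\eta(t)$, indexed by $\operatorname{supp}t$, with the following property. If $B$ is $B(t)$ or one of the $B(t,l)$, then the rows in $B$, restricted to $\operatorname{supp}t$, are linearly independent, and $\eta(t)$ is a combination of them with positive coefficients.

Let $S$ consist of the vertices of $K$ and the columns of $A$, scaled to lie in $K$. For $x\in E_{m+1}^+$, define the concave, positively homogeneous function

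$$h_t(x)=\max\{\eta(t)\cdot y\mid y\ge0,\ \operatorname{supp}y\subseteq\operatorname{supp}t,\ Ay\le x\}.$$

For $B$ as in (P3), with coefficients $\gamma_j>0$, the linear form $\sum_{j\in B}\gamma_jx_j$ lies above $h_t$. It equals $h_t$ on the cone generated by the columns $Ae^k$, $k\in\operatorname{supp}t$, and the vectors $e^j$, $j\notin B$. These $m+1$ generators are independent, so the cone meets $E_m$ in an $m$-simplex with vertices in $S$. Denote the form and the cone by $\phi_t$ and $G_t$ when $B=B(t)$, and by $\phi_{t,l}$ and $G_{t,l}$ when $B=B(t,l)$.

By (P2), the column $Ae^l$ is interior to $G_{t,l}$. By (P1), the vector $\mathbf 1$ lies in all these cones. For each slot row $j$, put $z^j=\mathbf 1+e^j$. Again by (P1), every $z^j$ lies in every $G_t$, and their sum is interior to every $G_t$. Let $x^0$ be this sum, scaled to lie in $K$.

If $j$ is the row of the slot $(t,l)$, then $\phi_{t,l}-\phi_t$ vanishes at $\mathbf 1$, and $x_j$ is the only non-basic coordinate which it involves. Hence

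$$(\phi_{t,l}-\phi_t)(z^j)>0,\qquad(\phi_{t,l}-\phi_t)(z^{j'})=0\quad\text{for }j'\ne j.\tag{6}$$

The $z^j$ are therefore independent, and their span $L$ has codimension $p-1$ in $E_{m+1}$. Choose $p$ linear forms $\ell_t$ with sum zero and common kernel $L$. Any $p-1$ of them are independent. Prescribe on $S$ the values

$$\tau_t=\ell_t+h_t-\phi_t.$$

The same formula defines an extension to $K$ whose components have a non-positive sum. Thus $\tau$ is a critical table.

Let $(X,g)$ be any extension. Applying (D) to $G_{t,l}\cap E_m$, which has a point of $S$ in its interior, we obtain

$$g_t\le\ell_t+\phi_{t,l}-\phi_t\quad\text{on }X,\text{ for every chosen slot }(t,l).\tag{7}$$

Also by (D), we have $g_t\ge\ell_t$ on $G_t\cap E_m$, which is a neighborhood of $x^0$. In particular, $g(x^0)\ge0$.

Suppose that some $g_t(x^0)>0$. There is a direction on which the other $p-1$ forms are positive; by subtracting a multiple of $x^0\in L$, we may take it parallel to $E_m$. A small step in this direction gives a Slater point, and (A) applies.

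Suppose instead that $g(x^0)=0$. By (D), $g_t\le\ell_t$ on $X$ for every $t$. Consider a point of $E_m$ at which the $\ell_t$ and the right-hand sides of (7) are all non-negative. It lies in $L$, and by (6) it is a non-negative combination of the $z^j$. It therefore lies in every $G_t$, and is feasible. Thus these affine bounds define $C(g)$ exactly. Since $x^0\in\operatorname{int}X$, Lemma 1 shows that $(X,g)$ is regular. Q.E.D.

We close with two consequences for tests which use more points. No fixed number of points exhausts the finite tests, and the finite tests do not exhaust the regular systems.

**COROLLARY:** If $m\ge2$ and $p=1$, then:

i.) for every $k$, some system extends a qualifying table but satisfies no valid $k$-point condition;

ii.) the system $g(x)=\min\{0,1-\|x\|\}$ on $E_m$ is regular, but extends no qualifying table.

PROOF: Let $Q$ be an $m$-dimensional polytope with more than $k$ vertices and facet inequalities $a_j\ge0$. Put $g=\min\{0,\min_ja_j\}$ on $E_m$. For each $j$, choose an $m$-simplex on which $g=a_j$. Record $g$ at the vertices and at an interior point of each such simplex, and at the vertices of $Q$. By (D), every extension lies below all the $a_j$, and it is non-negative on $Q$. The table is qualifying by Lemma 1. On the other hand, Lemma 2 with $\ell=0$ shows that any qualifying table extended by $g$ contains all the vertices of $Q$. This proves (i).

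In (ii), $-g$ is the distance to the unit ball. Given a Pareto maximum $\bar x$, choose $\bar v$ as in Lemma 1. If $\bar w$ is a local Lipschitz constant of $\bar v\cdot f$ at $\bar x$, then (2) holds near $\bar x$, and so everywhere by concavity. Thus the system is regular. If it extended a qualifying table, Lemma 2 with $\ell=0$ would make the ball the convex hull of finitely many of its points. Q.E.D.

## APPENDIX

We construct the set $T$ and the matrix $A$ used in Case 3 of Theorem 3.

**1.) THE SET $T$.** Put $q=\min\{p,r\}\ge2$ and $b=p-q$. Write $\omega(\alpha)=(\cos\alpha,\sin\alpha)$, and choose angles

$$0<\psi<\beta_0<\alpha_0<\beta_1<\cdots<\alpha_b<\beta_{b+1}<\pi/2-\psi,$$

with $\beta_0<\pi/4<\beta_{b+1}$ and $\cot\psi>4$. The polygon

$$\Pi=\{t\in E_2^+\mid\omega(\alpha_a)\cdot t\le1,\ a=0,\dots,b\}$$

has non-zero vertices $t^0,\dots,t^{b+1}$, taken in order from the first axis to the second. Regard them as vectors in $E_r$ by appending zeros. Let $T$ consist of these and the vectors $e^k/2$, $3\le k\le q$.

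Then $|T|=p$. The number of slots is

$$q(r-1)+b(r-2)=p(r-2)+q,$$

which is at least $m+2-p$ by (5). Choose any $m+2-p$ of them.

For $0<\alpha<\pi/2$, let $\rho(\alpha)$ be the reciprocal of the maximum of $\omega(\alpha)\cdot t$ on $\Pi$. Since $\omega(\alpha)\in\Pi$, we have $\rho(\alpha)\le1$. The maximum is attained at $t^a$ for $\alpha=\beta_a$, at $t^0$ for $\alpha=\psi$, and at $t^{b+1}$ for $\alpha=\pi/2-\psi$.

**2.) THE ROWS.** With the angles fixed, let $\varepsilon>0$ be sufficiently small. The $p-1$ basic rows are:

- $(\omega(\alpha_a),1,\dots,1)$, for $a=0,\dots,b$;
- for $k=3,\dots,q$, the row $R_k$ obtained from $(\varepsilon,\varepsilon,1,\dots,1)$ by doubling the $k$th entry.

The row of a chosen slot is:

- for $(t^a,l)$ with $l\ge3$, the row $(\omega(\beta_a),\tfrac32,\dots,\tfrac32)$ with its $l$th entry changed to $1$, and then multiplied by $\rho(\beta_a)$;
- for $(t^0,2)$, the row $\rho(\psi)\,(\omega(\psi),\tfrac32,\dots,\tfrac32)$;
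- for $(t^{b+1},1)$, the same with $\pi/2-\psi$ in place of $\psi$;
- for $(e^k/2,l)$, the row $R_k$ with its $l$th entry divided by $4$.

**3.) VERIFICATION OF (P1).** At $t^a$, the rows involving $\varepsilon$ give values less than $1$. The other rows give values at most $1$, by the definitions of $\Pi$ and $\rho$. Equality holds in the slot rows of $t^a$, and in exactly those basic rows whose lines pass through $t^a$. There is one such line for $a=0$ or $b+1$, and there are two otherwise.

For $e^k/2$, note that the $k$th entry is $2$ in $R_k$ and in the slot rows derived from it. It is at most $3/2$ in every other row.

**4.) VERIFICATION OF (P2) AND (P3).** Suppose first that $\operatorname{supp}t=\{k\}$. Take $\eta(t)=1$. Property (P2) says that the row of $(t,l)$ is the only row $c$ which maximizes $c_k/c_l$. There are four cases.

- Let $(k,l)=(1,2)$. The slot row has ratio $\cot\psi$. The rows involving $\varepsilon$ have ratio at most $4$, and the others have larger angles. The case $(2,1)$ is symmetric.
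- Let $k=1$ and $l\ge3$. The slot row has ratio $\cos\beta_0>2/3$. Every other ratio is either the cosine of a larger angle or at most $\max\{2/3,4\varepsilon\}$. The case $k=2$ is symmetric.
- Let $k,l\ge3$. The slot row has ratio $8$, and every other row has ratio at most $4$.
- Let $k\ge3$ and $l\le2$. The slot row has ratio $8/\varepsilon$. The other rows involving $\varepsilon$ have ratio at most $4/\varepsilon$, and the remaining ratios do not depend on $\varepsilon$.

Finally, let $t=t^a$ with $1\le a\le b$, so that $l\ge3$. Define $t'\in E_2$ by

$$\omega(\beta_a)\cdot t'=\omega(\alpha_a)\cdot t'=1.$$

It has positive coordinates and norm less than $\sqrt2$. For a row $c$, put $w=(c_1,c_2)/c_l$. The slot row gives $w=\omega(\beta_a)$, and the basic row with angle $\alpha_a$ gives $w=\omega(\alpha_a)$. Every other row gives either a unit vector outside the arc $[\beta_a,\alpha_a]$ or a vector of norm at most $2/3$. In both cases $w\cdot t'<1$. This proves (P2).

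For (P3), take $\eta(t^a)=\omega((\beta_a+\alpha_a)/2)$. Since $\alpha_{a-1}<\beta_a<\alpha_a$, this vector is a positive combination of $\omega(\alpha_{a-1})$ and $\omega(\alpha_a)$, and also of $\omega(\beta_a)$ and $\omega(\alpha_a)$. Q.E.D.

## FOOTNOTES

¹ Our results concern the constraint cone $Y=E_p^+$, not the arbitrary convex cones which Moore also allows. The proof of the lower bound uses only real-valued objectives and the two domains $K$ and $E_m$. The values in a table are exact, and they must be: if $g$ violates $\mathrm{CQ}_S$, subtracting any positive constant from all its components makes the system infeasible.

² Moore's Theorem 3 assumes in advance that certain constraints are affine and that a certain point is interior to $X$. Its qualification is therefore not itself a $k$-point condition. Here such facts have to be deduced from the table.
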